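# Reoptimizing LP Knapsacks with GUB Constraints after Right-Hand Side Changes: A Θ(√n) Arithmetic Bound and a Method Nearly Optimal on Every Generic Run

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the cost of exactly reoptimizing a linear programming (LP) knapsack with generalized upper bound (GUB) constraints when its right-hand sides change one at a time. To each run of $T$ operations we attach a combinatorial quantity $\Phi$, read from the optimal bases of the run. After $O(n\log n)$ setup, a deterministic method processes the run in $O((T+\Phi)\log^2 n)$ steps, where $n$ is the number of variables. Conversely, if the costs and new right-hand sides are generic, every real RAM method needs at least $(T+\Phi)/3$ steps on that same run, even with unlimited preprocessing. Genericity holds with probability one after an arbitrarily small random perturbation.

In the worst case the cost is $\Theta(\sqrt n)$ steps per operation, against $O(\log n)$ for the ordinary LP knapsack. These lower bounds assume no unproved hypothesis. They do not apply to approximate answers, or to right-hand sides confined to 0 and 1.

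## 1. INTRODUCTION

LP/GUB knapsacks are seldom solved singly. In branch and bound, in decomposition and in sensitivity analysis they occur in long sequences, each differing slightly from the last. The relevant cost is then the cost of solving the next problem, given everything computed so far.

Glover and Klingman [9] specialized the dual simplex method to solve one such problem in $O(n\log n)$ time. They closed with two observations. First, a realistic analysis ought to account for advanced starting bases. Second, they conjectured that the linear bound of Balas and Zemel [1] for the ordinary knapsack could not be recovered from an efficient method for the GUB problem. Dyer [6] and Zemel [17] disproved the conjecture by giving $O(n)$ algorithms. The first observation leaves a broader question: on a given sequence of problems, how much can any method gain from its earlier work?

Two lines of earlier research bear on this question. The first gives upper bounds. Once the $m$ GUB sets are sorted and their dominated variables removed, the method of Dudziński and Walukiewicz [5] solves a problem in $O(m\log^2(2n/m))$ time. This is still linear in $n$ when $m$ is proportional to $n$. The ordinary LP knapsack can be maintained in logarithmic time by a balanced tree, a fact used in [11]. The dynamic algorithms of [7, 11] maintain approximate solutions of integer knapsacks without GUB sets.

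The second line gives lower bounds for algebraic computation with free preprocessing. It goes back to the transcendence degree arguments of Motzkin and Belaga (see [3, Chapter 5]) and of Winograd [16]. Frandsen, Hansen and Miltersen [8] obtained worst case bounds for dynamic problems, including matrix–vector multiplication. Our hard instance in Section 5 encodes that problem.

This paper answers the question for right-hand side changes, separately for each generic run, to within a factor $O(\log^2 n)$. Section 3 proves a lower bound, valid for every linear program, in terms of the columns of the optimal basis inverses. For the LP/GUB knapsack it yields a simple count of basic variables. Section 4 gives a single method that matches this count up to the stated factor. Section 5 derives the tight worst case bound $\Theta(\sqrt n)$ and the tradeoff between the time to record a change and the time to solve. Thus GUB constraints, which cost only a constant factor in a single solution, cost a polynomial factor in reoptimization.

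The method combines the binary decomposition of Bentley and Saxe [2] with the deferred data structuring of Karp, Motwani and Raghavan [12]. Lower bounds attached to individual sequences appear in Wilber's work on search trees [15]. The accounting over dyadic time intervals resembles that of Pătraşcu and Demaine [13]. We know of no earlier matching pair of such bounds for reoptimizing a linear program.

## 2. PROBLEM NOTATION

The problem is

$$\text{Minimize}\quad \sum_{j=1}^n c_jx_j \tag{1}$$

$$\text{subject to}\quad \sum_{j=1}^n a_jx_j=b_0, \tag{2}$$

$$\sum_{j\in J_k}x_j=b_k\quad (k=1,\dots,m),\qquad x\ge 0. \tag{3}$$

The sets $J_k$ partition $\{1,\dots,n\}$, and $b_k\ge0$ for $k\ge1$. A slack in (2) can be supplied by one more GUB set, with coefficient pairs $(0,0)$ and $(1,0)$ and a sufficiently large right-hand side.

The pairs $v_j=(a_j,c_j)$ and initial values of the $b_k$ are given in advance. A *run* is a sequence of $T$ operations of two kinds.

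- **Change**$(k,\beta)$: set $b_k=\beta$, where $k\ge1$ and $\beta\ge0$.
- **Solve**$(\beta)$: set $b_0=\beta$, and report the optimal value or infeasibility.

We call $\beta$ the *argument* of the operation. Each operation must be completed before the next argument is revealed.

**Dual feasible bases**

For each $k$, list the vertices of the lower convex hull of $\{v_j:j\in J_k\}$ by increasing $a_j$. Call each pair of consecutive vertices a *pivot*. Number the pivots of all sets $1,\dots,P$ by nondecreasing slope. We exclude the trivial case $P=0$. Pivot $p$ has slope $\theta_p$ and belongs to the set with index $k(p)$.

For $0\le p\le P$, the *key* $j(k,p)$ is the vertex of $J_k$ reached from its first vertex by making those of its pivots numbered at most $p$. Put

$$S(p)=(A(p),C(p))=\sum_{k=1}^m b_k\,v_{j(k,p)}.$$

Then

$$S(p)=S(p-1)+b_{k(p)}\bigl(v_{j(k(p),p)}-v_{j(k(p),p-1)}\bigr), \tag{4}$$

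so $A$ is nondecreasing. For $p\ge1$, the basis $B_p$ consists of the $m$ keys $j(k,p)$ together with $j(k(p),p-1)$. The following facts are standard; see [9].

**Remark 1.** The problem is feasible if and only if $A(0)\le b_0\le A(P)$. If $A(p-1)\le b_0\le A(p)$, then $B_p$ is optimal, and the optimal value is

$$C(p)+\theta_p\,(b_0-A(p)). \tag{5}$$

Indeed, $j(k,p)$ minimizes $c_j-\theta_pa_j$ over $J_k$, so $B_p$ is dual feasible. The two inequalities express its primal feasibility.

The *position* of a feasible Solve is the least $p\ge1$ with $b_0\le A(p)$. Our methods return this position, and hence an optimal basis, along with the value.

**The quantity $\Phi$**

A *window* $W$ is a set of consecutive operations. Let $V(W)$ be the set of all variables $j(k,p)$ such that $W$ contains a Change of $b_k$ and, later, a feasible Solve with position $p$. Define

$$\Phi=\max\ \sum_i |V(W_i)|,$$

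where the maximum is over all partitions of the run into windows $W_1,W_2,\dots$.

**The model of computation**

A *method* is a real RAM program. A *step* has at most two real operands. It is an addition, subtraction, multiplication, division, square root, integer part, comparison, copy, input or output. Each operation takes at least one step, to read its argument.

For the lower bounds we allow the following without charge:

- discrete computation, coin tosses and the creation of rational constants;
- arbitrary preprocessing, which may fill countably many registers with arbitrary real numbers depending on the instance.

Randomized methods must always answer correctly. Our own methods use only the four arithmetic operations and comparisons, and we count all their work.

Let $F_0$ be the field generated by the instance and the register contents after preprocessing. A run is *generic* if

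1. $c_1,\dots,c_n$ are algebraically independent over the field generated by the constraint coefficients; and
2. the arguments are algebraically independent over $F_0$.

**Remark 2.** Take any instance and any sequence of operations. Add independent random amounts, uniform in $[0,\sigma]$, to the costs and arguments, where $\sigma>0$ is arbitrarily small. Then the run is generic with probability one. This holds even if the method knows the entire unperturbed sequence and its preprocessing sees the perturbed costs. The reason is that only countably many numbers are algebraic over a countable field.

## 3. PROPERTIES OF ARBITRARY REOPTIMIZATION METHODS

We begin with an algebraic observation.

**Remark 3.** Let $K\subseteq F$ be subfields of $\mathbb R$. Let $\beta_1,\dots,\beta_s$ be algebraically independent over $F$, and let $y_0,\dots,y_s\in F$. If $z=y_0+\sum_i y_i\beta_i$ is algebraic over $K(\beta)$, then every $y_i$ is algebraic over $K$.

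*Proof.* Choose a nonzero polynomial $H(X,Z)$ over $K$ with $H(\beta,z)=0$. By the independence of $\beta$, the polynomial $H(X,y_0+\sum_i y_iX_i)$ vanishes identically.

Let $H_0(X)$ be a nonzero coefficient of $H$, regarded as a polynomial in $Z$. At each rational point $X$ with $H_0(X)\ne0$, the number $y_0+\sum_i y_iX_i$ is algebraic over $K$. There are $s+1$ affinely independent such points. Each $y_i$ is a rational combination of the corresponding $s+1$ numbers. ∎

The next theorem concerns any linear program

$$\min\{c\cdot x: Dx=b,\ x\ge0\}$$

whose rows are linearly independent. An operation sets one component of $b$, and may then request the optimal value. For each request $t$ with a finite optimum, fix an optimal basis. Let $d(t,i)\in\mathbb R^n$ be the solution of $Dd=e_i$ supported on that basis. For a window $W$, let $r(W)$ be the dimension of the span of

$$\{\,d(t,i):\ t\in W,\ \ b_i\text{ is set by an operation of }W\text{ no later than }t\,\}. \tag{6}$$

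**Theorem 1.** In a generic run, every method makes at least $r(W)/2$ steps during each window $W$.

The same bound holds for a method that only answers questions "is the optimum at least $z$?", provided it is correct for all thresholds $z$ and the thresholds in the given run equal the optimal values.

*Proof.* Let $\gamma_1,\dots,\gamma_L$ be the real numbers that are in memory when $W$ begins and are used as operands during $W$. At least $L/2$ steps are made, so it suffices to prove $L\ge r(W)$.

Let $\beta$ be the tuple of arguments in $W$, and put $K=\mathbb Q(D,\gamma)$. Let $F$ be the field of real numbers algebraic over the field generated by $F_0$ and the arguments preceding $W$. Every number in memory when $W$ begins lies in $F$. Hence $K\subseteq F$, and by genericity $\beta$ is algebraically independent over $F$.

We claim that the optimal value $z_t$ of each request $t\in W$ is algebraic over $K(\beta)$. If the method outputs $z_t$, this is immediate, since every number it computes during $W$ is algebraic over $K(\beta)$.

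For the second kind of method, suppose $z_t$ is transcendental over $K(\beta)$. Let $E$ be generated over $K(\beta)$ by the finitely many thresholds and results of steps in $W$. Write $E=K(\beta)(\tau,\xi)$, where $\tau$ is a transcendence basis containing $z_t$ and $\xi$ is a primitive element.

Replace $\tau$ by a nearby tuple $\tau'$, algebraically independent over $K(\beta)$, in which $z_t$ is increased. Since $\xi$ is a simple root of its minimal polynomial, the altered polynomial has a real root $\xi'$ near $\xi$. We obtain an embedding of $E$ in $\mathbb R$ that fixes $K(\beta)$ and moves each of our finitely many numbers as little as we please.

This embedding preserves arithmetic and equalities, and it fixes the integers. When the movement is small enough it also preserves strict comparisons, square roots and integer parts. With the moved thresholds and the same coin tosses, the method therefore gives the same answers. In particular it affirms that the optimum $z_t$ is at least a number larger than $z_t$. This contradiction proves the claim.

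Now

$$z_t=\sum_i \bigl(c\cdot d(t,i)\bigr)\,b_i .$$

The coefficients $c\cdot d(t,i)$ lie in $F$. The $b_i$ that have been set during $W$ are distinct members of $\beta$, and the other $b_i$ lie in $F$. By Remark 3, $c\cdot d$ is algebraic over $K$ for every vector $d$ in (6).

Choose $r(W)$ linearly independent vectors in (6). Their entries lie in $\mathbb Q(D)$, and $c$ is algebraically independent over that field. The corresponding numbers $c\cdot d$ are therefore algebraically independent over $\mathbb Q(D)$. All are algebraic over $\mathbb Q(D)(\gamma_1,\dots,\gamma_L)$, so $L\ge r(W)$. ∎

**Corollary 1.** In a generic run of the LP/GUB knapsack, every method makes at least $|V(W)|/2$ steps during each window $W$, and at least $(T+\Phi)/3$ steps in all.

*Proof.* Use the basis $B_p$ for a Solve with position $p$. Let $j=j(k,p)\in V(W)$ arise from the Solve $t$. The column of $x_j$ is $a_je_0+e_k$, and $j\in B_p$. Hence $a_j\,d(t,0)+d(t,k)$ is the $j$th unit vector of $\mathbb R^n$.

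Both $d(t,0)$ and $d(t,k)$ belong to (6), so $r(W)\ge|V(W)|$. Summing over the best partition gives at least $\Phi/2$ steps. There are also at least $T$ steps, and $\max(T,\Phi/2)\ge(T+\Phi)/3$. ∎

## 4. A SPECIALIZED REOPTIMIZATION METHOD

By Remark 1, a Solve is a binary search on $A(p)$. The difficulty is that one Change may alter as many terms of (4) as its set has pivots. We shall collect the changes into batches, and evaluate the effect of a batch only where a search requires it.

The *search tree* has root $(0,P]$. A node $(l,r]$ with $r-l\ge2$ has children $(l,q]$ and $(q,r]$, where $q=\lfloor(l+r)/2\rfloor$. The height is $H\le\lceil\log_2 n\rceil$. Set $k$ *meets* a node if one of its pivots lies in the node.

**Remark 4.** After $O(n\log n)$ setup, a set $k$ and a node $(l,r]$ that it meets can be represented by a *handle* of constant size. For an internal node, the handle yields in constant time the keys $j(k,l)$ and $j(k,q)$, and the handles for the children that $k$ meets.

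*Proof.* The pivots of $k$ in a node are consecutive among the pivots of $k$. Call the node *branching* if $k$ meets both children. The branching nodes form a binary tree. At each we store the place where the pivots divide, and pointers to the highest branching nodes below it on each side. Descending the search tree once for each set builds these trees in total time $O(nH)$.

A handle holds the first and last pivot of $k$ in the node, and a pointer to the highest branching node at or below it, if any. The key $j(k,l)$ is the left end of the first pivot. The key $j(k,q)$ is the right end of the last of these pivots not exceeding $q$, or is $j(k,l)$ if there is none. If all the pivots lie on one side of $q$, the handle passes unchanged to that child. Otherwise the stored division gives both new handles. ∎

Let $N$ be the least power of two with $N\ge n$. Divide the run into *epochs* of $N$ operations. For each $s=1,\dots,\log_2N$, divide each epoch into *dyadic windows* of $2^s$ operations. Write $W^-$ and $W^+$ for the first and second halves of a dyadic window $W$.

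Let $K_W$ be the collection of sets changed in $W^-$. Let $\delta_k$ be the net change of $b_k$ in $W^-$, and put

$$G_W(p)=\sum_{k\in K_W}\delta_k\,v_{j(k,p)}.$$

Call $W$ *active* during the operations of $W^+$. At any operation at most $\log_2N$ windows are active, and their first halves partition the earlier operations of the epoch. Thus, if $S^0$ denotes $S$ at the start of the epoch, then at each Solve

$$S(p)=S^0(p)+\sum_{W\text{ active}}G_W(p). \tag{7}$$

For each active $W$ we keep a *record*, which is an upper portion of the search tree. Each node $(l,r]$ of the record stores $G_W(l)$ and $G_W(r)$. Each node not yet expanded also stores a list of handles, one for each set of $K_W$ that meets it.

**The Specialized Reoptimization Method**

1. **Initialization.**

   (a) Compute the hulls, number the pivots, and carry out the setup of Remark 4.

   (b) At the start of each epoch, tabulate $S^0$ by (4).

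2. **Change.** Set $b_k$, and note the difference between its new and old values.

3. **Solve.**

   (a) Compute $A(0)$ and $A(P)$ by (7). If $b_0$ does not lie between them, report infeasibility. Otherwise start at the root.

   (b) If the current node is $(p-1,p]$, compute $S(p)$ by (7), and report $p$ and the value (5).

   (c) Otherwise let the node be $(l,r]$. In each active record where it is not yet expanded, *expand* it: compute

   $$G_W(q)=G_W(l)+\sum_{k\text{ in the list}}\delta_k\bigl(v_{j(k,q)}-v_{j(k,l)}\bigr), \tag{8}$$

   create the two children with their lists, and discard the old list.

   (d) Compute $A(q)$ by (7). Move to $(l,q]$ if $b_0\le A(q)$, and to $(q,r]$ otherwise. Return to (b).

4. **After each operation.** Discard the records of windows that have just ended. For each $W$ whose first half has just ended, compute $K_W$ and the $\delta_k$, and create a record consisting of the root.

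Equation (8) is correct because a set that does not meet $(l,r]$ has the same key at $l$ and at $q$. Step 3(d) keeps the position of the Solve inside the current node. The answers are therefore correct by Remark 1.

The analysis rests on the following connection between the lists and the lower bound.

**Remark 5.** The lists scanned by all expansions in the record of $W$ have total length at most $2H\,|V(W)|$.

*Proof.* Fix a depth in the search tree and a set $k\in K_W$. Let $I_1,\dots,I_h$, from left to right, be the expanded nodes at this depth that $k$ meets. Each $I_i$ contains the position $p_i$ of the feasible Solve in $W^+$ that expanded it.

Set $k$ has a pivot in $I_{i+1}$, and this pivot lies strictly between $p_i$ and $p_{i+2}$. Hence the keys

$$j(k,p_1),\ j(k,p_3),\ j(k,p_5),\dots$$

are distinct. They all belong to $V(W)$, since $b_k$ was changed in $W^-$. Thus $h\le2\,|V(W)\cap J_k|$. Sum over $k$ and over the $H$ depths at which expansions occur. ∎

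We can now add up the work. Step 1(a) costs $O(n\log n)$. Step 1(b) costs $O(n)$, and each execution after the first is paid for by the $N$ operations of the preceding epoch.

Creating the record of $W$ costs $O(|W^-|)$, which totals $O(T\log n)$. Apart from scanning lists, a Solve does constant work at each of $O(\log n)$ nodes in each of $O(\log n)$ records.

For each fixed length, the dyadic windows partition the run, the last one possibly being cut short. Their values $|V(W)|$ therefore sum to at most $\Phi$. By Remark 5, all the scanning costs $O(H\Phi\log N)$.

Finally, the unexpanded nodes of a record are disjoint, so their lists hold at most $P$ handles in all. Each record thus occupies $O(n)$ space. We have proved

**Theorem 2.** After $O(n\log n)$ setup, the Specialized Reoptimization Method processes every run, generic or not, in $O((T+\Phi)\log^2n)$ steps and $O(n\log n)$ space.

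Combining this with Corollary 1 and Remark 2 gives the main result.

**Theorem 3.** Fix any LP/GUB knapsack and any sequence of Changes and Solves, and perturb the costs and arguments as in Remark 2. Let $\mathcal M$ be any exact method. It may be designed for this instance and this unperturbed sequence, and it may use unlimited preprocessing. With probability one, the number of steps made by the Specialized Reoptimization Method after its setup is at most $O(\log^2n)$ times the number made by $\mathcal M$ on the same run. The implied constant is absolute.

In particular, the theorem covers every policy for storing old bases and choosing an advanced start among them.

## 5. WORST CASE BOUNDS

If no set has more than $g$ variables, a window with $u$ Changes and $s$ Solves satisfies

$$|V(W)|\le\min(gu,\ ms,\ us,\ n).$$

Hence $\Phi\le T\min(g,m,\sqrt n/2)$. For the worst case alone, a standard square root decomposition removes the logarithms of Theorem 2. It amounts to keeping several advanced starts for the dual simplex method up to date.

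**Alternative Method.** Choose an integer $h$ with $1\le h\le n$.

1. **Initialization.** Take as *checkpoints* $0$, $P$ and the multiples of $\lceil P/h\rceil$ between them. Store $S$ at each checkpoint. For each set, store its keys at the checkpoints, recording each distinct key once with its number of repetitions. This takes $O(n)$ space.

2. **Change.** Add the change in $b_k$, multiplied by $v_{j(k,p)}$, to $S(p)$ at each checkpoint $p$.

3. **Solve.** Test feasibility, and locate $b_0$ between consecutive checkpoints by binary search. Advance from the first of them by (4) until the position is reached, and report (5).

A Change costs $O(h)$ steps and a Solve costs $O(n/h+\log n)$ steps. For $h\le n/\log n$ this tradeoff is best possible.

**Theorem 4.** Suppose a method handles all instances with at most $n$ variables in amortized $t_C\ge1$ steps per Change and $t_S\ge1$ steps per Solve, after unlimited preprocessing. Then

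$$t_C\,t_S>n/42 .$$

Consequently the worst case cost per operation is $\Theta(\sqrt n)$. The same holds if a Solve need only decide whether the optimum is at least a given threshold.

*Proof.* Let each of $m$ sets consist of variables $(k,i)$, $0\le i\le g$, with

$$a_{ki}=i,\qquad c_{ki}=i^2+\varepsilon_{ki},\qquad 0\le\varepsilon_{ki}<\tfrac12. \tag{9}$$

The slope from $(k,i-1)$ to $(k,i)$ differs from $2i-1$ by less than $\frac12$. Thus every variable is a hull vertex, and all $i$th pivots precede all $(i+1)$st pivots. It follows that

$$j(k,im)=(k,i),\qquad A(im)=i\sum_{k\ge1}b_k .$$

A *round* first changes each $b_k$ to a value in $(1,2)$. Then, for $i=1,\dots,g$, it solves with $b_0$ in the interval $(A(im)-1,\,A(im))$. Since $A(im-1)<A(im)-1$, this Solve has position $im$. Each round $W$ therefore has $|V(W)|=mg$.

Choose the $\varepsilon_{ki}$ and the arguments uniformly in their intervals. The run is generic with probability one, so every round costs at least $mg/2$ steps. For the threshold version, take each threshold equal to the optimum. Repeating the round indefinitely gives

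$$m\,t_C+g\,t_S\ge mg/2\qquad\text{whenever } m(g+1)\le n .$$

This inequality fails for $m=\lceil5t_S\rceil$ and $g=\lceil5t_C\rceil$. Hence

$$n<(5t_S+1)(5t_C+2)\le42\,t_Ct_S.$$

The Alternative Method with $h=\lceil\sqrt n\,\rceil$ supplies the matching upper bound. ∎

The worst case bound does not depend on irrational data or on our list of permitted steps. It persists for long integers, by a cell sampling argument of the kind used in [4]; see also [8].

**Theorem 5.** Consider integer data of $O(n^2)$ bits. Let a deterministic method keep its entire state in $n^{O(1)}$ words of $O(n^2)$ bits, and let it perform arbitrary computations on the words it reads. In the worst case it accesses $\Omega(\sqrt n)$ words per operation, even in the amortized sense and after unlimited preprocessing.

*Proof.* Put $\lambda=n^2$, and let the memory have $\mu$ words of $w=O(\lambda)$ bits. Take $m=g$ as large as possible with $m(g+1)\le n$. Use the scaled form of (9),

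$$c_{ki}=2^{\lambda+1}i^2+M_{ki},$$

with $M_{k0}=0$ and the other $M_{ki}$ in $\{0,\dots,2^\lambda-1\}$. A round now sets each $b_k$ to a value in $\{1,\dots,2^\lambda\}$, and solves with $b_0=A(im)$ for $i=1,\dots,g$. Its answers are the numbers $\sum_k b_kc_{ki}$.

Let $L=\lfloor\eta mg\rfloor$ for a small constant $\eta>0$. Call $M$ *easy* if there is a reachable memory state from which every round accesses at most $L$ words. For such a state, some set $Z$ of at most $L$ addresses contains all the accesses of at least

$$2^{\lambda m}/(\mu+1)^L>2^{\lambda(m-1)}$$

rounds, when $n$ is large. A hyperplane contains at most $2^{\lambda(m-1)}$ of the vectors $(b_1,\dots,b_m)$. The vectors of these rounds therefore span $\mathbb R^m$.

Given $Z$ and its contents, we can simulate all rounds and discard those that leave $Z$. The remaining answers determine $M$. Hence there are at most $((\mu+1)2^w)^L$ easy matrices, which is less than $2^{\lambda mg}$ for small $\eta$.

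Some $M$ is therefore not easy. For this $M$, every reachable state admits a round of $2m$ operations with more than $L=\Omega(n)$ accesses. ∎

**Remark 6.** The requirement to answer before the next argument arrives is essential. If all arguments are known exactly in advance, $n$ operations can be processed in $O(n^{1.48})$ steps.

To see this, put $h=\lceil n^{0.475}\rceil$. For sets with fewer than $h$ variables, keep their terms of (4) in a balanced tree of partial sums, at cost $O(h\log n)$ per Change. There are at most $n/h$ other sets. Their contribution to $S$, at every $h$th operation and every $h$th position, is given by products of matrices of order $O(n/h)$. These cost $O((n/h)^{2.81})$ steps [14]. Their contribution at any other operation and position follows by correcting for at most $h$ Changes and then $h$ pivots. A Solve thus costs $O(h\log n)$.

The upper bounds apply directly to branch and bound for multiple choice problems. Suppose that branching repeatedly halves each GUB set according to a fixed hierarchy. Give every subset in the hierarchy its own copy of its variables, with right-hand side 1 if it is the current subset and 0 otherwise. There are $O(n\log n)$ variables in all, and a branch or a backtrack is two Changes. The Alternative Method then solves the relaxations of a depth first search in $O(\sqrt{n\log n})$ steps per node.

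Our unconditional lower bounds fall short of this 0–1 case. With unlimited preprocessing they would be false there, since $S$ could be tabulated for all $2^m$ right-hand sides. With polynomial preprocessing we have only conditional evidence. If $M$ and the $b_k$ in the proof of Theorem 5 are 0–1, a round computes $M^{\mathsf T}(b_1,\dots,b_m)$. An amortized bound $O(n^{1/2-\epsilon})$ on a word RAM with logarithmic words would therefore contradict the online matrix–vector conjecture of [10].

Finally, consider the ordinary LP knapsack with bounded variables. Each GUB set then has at most one pivot, so a Change alters only $S(0)$ and one term of (4). A balanced tree of partial sums handles each operation in $O(\log n)$ steps. By Theorem 4, general GUB sets require $\Theta(\sqrt n)$. A separation of the kind Glover and Klingman expected, though false for a single problem, thus holds for sequences of problems. Whether it can be proved unconditionally for 0–1 right-hand sides and polynomial preprocessing is left open.
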